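\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,esint}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Dv}{Div}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Shape differentiability without inf-sup condition]
{Shape differentiability of Lagrangians without the inf-sup condition
and application to Stokes problem in arbitrary open sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Geometry-dependent quadratic energies are minimized under a cone constraint
whose operator need not have closed range, so that the Lagrangian may have no
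saddle point. We replace the surjectivity assumption in the shape
differentiability theorem of Kovtunenko and Ohtsuka by a range condition, which
is necessary and sufficient for differentiability for all cones and loads.
We then prove that the divergence under the no-slip condition satisfies it in
every bounded open set and for Lipschitz deformations, with a constant depending
only on the dimension. Hence the Stokes energy has an explicit shape derivative,
and the Stokes solution operator is analytic in the deformation, without any
regularity of the boundary. The main tool is a solution of the divergence
equation that is dominated pointwise by a given Sobolev function.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Our goal is the shape derivative of a constrained quadratic energy when the
constraint admits no Lagrange multiplier.

The model is slow incompressible flow in a rough region. The inf-sup, or
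Ladyzhenskaya--Babu\v{s}ka--Brezzi (LBB), condition holds in John domains
\cite{ADM}, but one outward cusp destroys it. In a general open set the pressure
need not be integrable, even for a smooth force (see Remark~\ref{spiral}).

After a change of variables to the reference geometry, the problem is to
differentiate an optimal value
\begin{equation}\tag{OV}\label{OV}
J(s)=\min\bigl\{\langle\tfrac12A_sv-f_s,v\rangle\ \big|\ v\in V,\ B_sv\in P\bigr\},
\end{equation}
where $P$ is a closed convex cone. The case where the admissible set does not
depend on $s$ is treated in \cite{HK}. Kovtunenko and Ohtsuka
\cite[Theorem~2.2]{KO} allowed it to move, provided that $B=B_0$ is surjective.
They applied this to the Stokes problem in Lipschitz domains with mixed boundary
conditions, and to the no-slip problem under volume-preserving maps. Their
method was later extended to Brinkman and Brinkman--Forchheimer flows
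\cite{GGK,GK} and to shape identification \cite{KO2}. These works use a
multiplier or an adjoint state. So do the minimax theorem of Correa and Seeger
\cite{CS}, the sensitivity theory under constraint qualifications
\cite[Section~4.3]{BS}, and the abstract framework of \cite{LLN}.

For the no-slip problem two other methods are known. The implicit function
theorem gives smooth dependence on Lipschitz deformations of Lipschitz domains,
see Bello, Fern\'andez-Cara, Lemoine and Simon \cite{BFLS}, and \cite{FLUU} for
differentiability of unsteady flows. This rests on the LBB condition. The Piola
transformation, see \cite{MZ}, does not use that condition. However, it
multiplies the velocity by the deformation gradient, and so it does not preserve
$H^1$ for Lipschitz deformations. Thus the results known to us require extra
regularity of the domain or of the deformation. We remove both requirements.

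In Section~\ref{sec2} we show that the hypothesis governing \eqref{OV} is the
{\em range condition}
\begin{equation}\tag{RC}\label{RC}
B_s=B(I+R_s)\quad\text{with linear }R_s:V\to V,\quad \|R_s\|=O(s)\text{ as }s\to0.
\end{equation}
It holds if and only if $J$ is differentiable for every cone and every load
(Theorem~\ref{abstract}). Such factorizations are known in inverse problems as
range invariance \cite{KNS}, and the sufficiency is elementary. In the formula
for the derivative, the multiplier is replaced by a sequence of multipliers, in
the spirit of \cite{Thi}.

The main work is to verify \eqref{RC} for the divergence. In Section~\ref{sec3}
we prove that for compactly supported $U\in H^1(\R^d)$ and a field $h$ with
$|h|\le U$ and $\dv h\in L^2$ there is a {\em dominated solution}
\begin{equation}\tag{DS}\label{DS}
\dv w=\dv h,\quad |w|\le CU,\quad
\|\nabla w\|_2\le C(\|\dv h\|_2+\|\nabla U\|_2),
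\end{equation}
where $C=C(d)$. No domain appears here, because the boundary condition is
carried by $U$. This yields shape differentiability of the Stokes problem in
every bounded open set (Theorem~\ref{stokes}).

Two earlier results are close to \eqref{DS}. Dur\'an, Muschietti, Russ and
Tchamitchian \cite{DMRT} regularize a field $h$ on Whitney cubes. To get
$w\in H^1_0(\Omega)$ in this way one needs $h/\dist(\cdot,\partial\Omega)\in L^2$,
which in our application calls for a Hardy inequality. Bourgain and Brezis
\cite{BB} construct bounded $W^{1,d}$ solutions for data in $L^d$. From them we
take the idea of a nonlinear damping performed scale by scale. We also use the
duality of flows and cuts \cite{Str}, and we cut off potentials as in the
solenoidal Lipschitz truncation \cite{BDS}.

\section{Shape derivative of Lagrangians without surjectivity}\label{sec2}

We work on the reference geometry. Let $V$ and $H$ be real Hilbert spaces with
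duals $V^\star$, $H^\star$ and pairings $\langle\cdot,\cdot\rangle$,
$(\cdot,\cdot)$. For $s$ near zero let $A_s:V\to V^\star$ and $B_s:V\to H$ be
bounded linear operators and let $f_s\in V^\star$. We omit the index $s=0$ and
assume, as in \cite{KO}, the expansions in norm
\begin{equation}\label{exp}
\begin{gathered}
A_s=A+sA^1+o(s),\qquad B_s=B+sB^1+o(s),\\ f_s=f+sf^1+o(s).
\end{gathered}
\end{equation}
The $A_s$ are symmetric and $A$ is coercive. We give $V$ the inner product
$\langle Av,w\rangle$. Nothing is assumed about the range of $B$.

A closed convex cone $P\subset H$ defines the {\em primal and dual cones}
\[
K_s=\{v\in V\mid B_sv\in P\},\qquad
K^\star=\{\lambda\in H^\star\mid(\lambda,p)\ge0\ \ \forall p\in P\}.
\]
Put $\E_s(v)=\langle\frac12A_sv-f_s,v\rangle$ and $J(s)=\min_{K_s}\E_s$. The
minimizer $u$ at $s=0$ satisfies
\begin{equation}\label{vi}
\langle Au-f,u\rangle=0,\qquad\langle Au-f,v\rangle\ge0\quad\forall v\in K.
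\end{equation}
In particular, $Au-f$ vanishes on $\ker B$.

The Lagrangian $\E(v)-(\lambda,Bv)$ has a saddle point only if
$Au-f\in B^\star K^\star$. In any case there is a {\em multiplier sequence}
\begin{equation}\label{seq}
\lambda_n\in K^\star,\qquad B^\star\lambda_n\to Au-f\quad\text{in }V^\star.
\end{equation}
Otherwise, separation would give $v\in V$ with
$\langle Au-f,v\rangle<0\le(\lambda,Bv)$ for all $\lambda\in K^\star$. Then
$Bv\in P$ by the bipolar theorem, contrary to \eqref{vi}.

\subsection{Shape sensitivity analysis under the range condition}

The first-order terms of the energy and of the Lagrangian are
\[
\E^1(v)=\langle\tfrac12A^1v-f^1,v\rangle,\qquad
\mathcal L^1(v,\lambda)=\E^1(v)-(\lambda,B^1v).
\]

\begin{theorem}\label{abstract}
For given families $A_s$, $B_s$ the following are equivalent.
\begin{itemize}
\item[(i)] The range condition \eqref{RC} holds.
\item[(ii)] $J$ is differentiable at $s=0$ for every closed convex cone $P$ and
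every load $f_s$ as in \eqref{exp}.
\item[(iii)] $J(s)-J(0)=O(s)$ for every subspace $P$ of dimension at most one and
every load independent of $s$.
\end{itemize}
In this case the equation $Bz=B^1u$ has a solution $z\in V$, and
\begin{equation}\label{formula}
J'(0)=\E^1(u)-\langle Au-f,z\rangle=\lim_{n\to\infty}\mathcal L^1(u,\lambda_n)
\end{equation}
for every such $z$ and every multiplier sequence \eqref{seq}.
\end{theorem}

\begin{proof}
Assume (i). For small $s$ the operator $T_s=I+R_s$ is invertible and maps $K_s$
onto $K$. So $J(s)$ is the minimum over $K$ of $\hat\E=\E_s\circ T_s^{-1}$. The
operator and the load of this quadratic functional differ from $A$ and $f$ by
$O(\delta)$, where $\delta=\|A_s-A\|+\|f_s-f\|+\|R_s\|$. By \eqref{vi}, for
$v\in K$ and small $\delta$,
\[
\hat\E(v)-\hat\E(u)\ge-C\delta\|v-u\|+\tfrac14\|v-u\|^2\ge-C^2\delta^2.
\]
Consequently
\begin{equation}\label{second}
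J(s)=\hat\E(u)+O(\delta^2)=\E_s(u)-\langle Au-f,R_su\rangle+O(\delta^2),
\end{equation}
and here $\delta=O(s)$. The vectors $R_su/s$ are bounded and
$B(R_su/s)\to B^1u$. Hence each weak cluster point $z$ solves $Bz=B^1u$. The
number $\langle Au-f,z\rangle$ is the same for all solutions of this equation,
and it equals $\lim(\lambda_n,Bz)=\lim(\lambda_n,B^1u)$. This proves (ii) and
\eqref{formula}. Clearly (ii) implies (iii).

Assume (iii), let $P$ be such a subspace, and let $\Pi_s$ be the orthogonal
projection onto $K_s$. Minimizers are uniformly bounded because $0\in K_s$.
So replacing $A_s$ by $A$ changes $J(s)$ by $O(s)$. For $f=Ay$ the minimum then
equals $-\frac12\langle A\Pi_sy,y\rangle$. Polarization and the uniform
boundedness principle give $\|\Pi_s-\Pi_0\|=O(s)$.

Given $v\in V$, we choose $P=\R\,Bv$. Then $\Pi_sv=v+O(s)$ and
$B_s\Pi_sv=t_sBv$ with $t_s\in\R$. If $Bv\ne0$, then $t_s=1+O(s)$ by
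\eqref{exp}. If $Bv=0$, we take $t_s=1$. Thus $y=t_s^{-1}\Pi_sv-v$ is $O(s)$ and
solves
\begin{equation}\label{ys}
B_s(v+y)=Bv.
\end{equation}
Let $V_n$ be the set of $v$ such that, for all $|s|\le1/n$, equation \eqref{ys}
has a solution with $\|y\|\le n|s|$. These sets cover $V$. They are convex and
symmetric, and they are closed by weak compactness. By Baire's theorem one of
them contains a ball about zero. So for small $s$ the solution $y=Q_sv$ of least
norm exists for all $v$, is linear in $v$, and $\|Q_s\|=O(s)$. Now \eqref{RC}
holds with $I+R_s=(I+Q_s)^{-1}$.
\end{proof}

The theorem of \cite{KO} is the following special case. The bijection of dual
cones assumed there makes $P$ independent of $s$.

\begin{corollary}
If $B$ is surjective, then there is a multiplier $\lambda\in K^\star$ with
$B^\star\lambda=Au-f$, and $J'(0)=\mathcal L^1(u,\lambda)$.
\end{corollary}

\begin{proof}
Take $R_s=B^\dagger(B_s-B)$ with a bounded right inverse $B^\dagger$. Since
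$B^\star$ is bounded below, the sequence \eqref{seq} converges.
\end{proof}

\section{Example of shape derivative: Stokes problem in arbitrary open sets}\label{sec3}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded open set. We describe the boundary
condition by a closed subspace $Y\subset H^1(\Omega)$ with two properties.
\begin{itemize}
\item[(Y1)] If $v\in Y$, $w\in H^1(\Omega)$ and $|w|\le|v|$ a.e., then $w\in Y$.
\item[(Y2)] Each $v\in Y$ has an extension $\tilde v\in H^1(\R^d)$, supported in a
fixed ball, with $\|\nabla\tilde v\|_2\le c_Y\|\nabla v\|_2$, where $c_Y\ge1$.
\end{itemize}
The no-slip space $Y=H^1_0(\Omega)$ has them for {\em every} $\Omega$, with
$c_Y=1$. To see (Y1), approximate $w^\pm$ by $\min(w^\pm,|v_n|)$, where
$v_n\in C_c^\infty(\Omega)$ tend to $v$. They also hold in the mixed setting of
\cite{KO}, where $\Omega$ is a Lipschitz domain and the trace vanishes on a part
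of the boundary of positive measure. We put $V=Y^d$ with the norm
$\|\nabla v\|_2$.

Let $\Theta$ be the set of $\theta\in W^{1,\infty}(\R^d;\R^d)$ with Lipschitz
constant $\|\nabla\theta\|_\infty<1$. For $\theta\in\Theta$ the map
$\phi=\mathrm{id}+\theta$ is bi-Lipschitz. Put $\Omega_\theta=\phi(\Omega)$. For a
force $f\in H^1_{\rm loc}(\R^d;\R^d)$ the {\em Stokes energy} is
\begin{equation}\label{energy}
J(\theta)=\min\Bigl\{\int_{\Omega_\theta}\bigl(\tfrac12|\nabla v|^2-f\cdot v\bigr)dy
\ \Big|\ v\circ\phi\in V,\ \dv v=0\Bigr\}.
\end{equation}
In the no-slip case $v$ ranges over the divergence-free fields in
$H^1_0(\Omega_\theta)^d$. With $F=I+\nabla\theta$, the change of variables gives
the form \eqref{OV}, where $H=L^2(\Omega)$, $P=\{0\}$, and
\begin{equation}\label{pull}
\begin{gathered}
\langle A_\theta v,w\rangle=\int_\Omega(\nabla v\,F^{-1}):(\nabla w\,F^{-1})\det F\,dx,\\
B_\theta v=\cof F:\nabla v,\qquad
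\langle f_\theta,v\rangle=\int_\Omega(f\circ\phi)\cdot v\,\det F\,dx.
\end{gathered}
\end{equation}
The constraint $\dv v\ge0$ corresponds to $P=\{p\ge0\}$. The data \eqref{pull}
are Fr\'echet differentiable at $\theta=0$. For the load this follows from
$f\circ\phi-f=\int_0^1(\nabla f)\circ(\mathrm{id}+t\theta)\,\theta\,dt$. The
first-order terms in a direction $\Lambda\in W^{1,\infty}(\R^d;\R^d)$ are
\begin{align*}
\E^1(v)&=\int_\Omega\Bigl(\tfrac12\dv\Lambda\,|\nabla v|^2
-\nabla v:(\nabla v\nabla\Lambda)
-\bigl(f\dv\Lambda+(\nabla f)\Lambda\bigr)\cdot v\Bigr)dx,\\
B^1v&=M^1:\nabla v,\qquad M^1=(\dv\Lambda)I-\nabla\Lambda^\top.
\end{align*}

To verify \eqref{RC} we must solve $\dv w=(\cof F-I):\nabla v$ in $V$. The next
two subsections provide the tool. We write $D_r(x)$ for open balls. Positive
constants $c,C$ depend only on $d$, and $C_L$ may also depend on a large
parameter $L$.

\subsection{Diverting a flow around a small set}

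A {\em cell} is a closed cube of the grid $L^{-1}\mathbb Z^d$. The following
lemma stops a divergence-free field on a sparse union of cells while hardly
increasing it elsewhere.

\begin{lemma}\label{divert}
There are $L_0$ and $C_0$, depending only on $d$, with the following property.
Let $L\ge L_0$, let $e\in C_c^\infty(\R^d;\R^d)$ be divergence-free, and let $S$
be a finite union of cells. Put $S'=\{\dist(\cdot,S)<2\}$ and
\[
m(x)=\sup_{D_4(x)}|e|,\qquad\varepsilon(x)=L^{5/4}|S\cap D_4(x)|.
\]
If $\varepsilon\le1$ everywhere, then there are a measurable function $\eta$ and
a measurable field $v$ such that $(1-\eta)e+v$ is divergence-free and
\begin{equation}\label{adm}
\one_S\le\eta\le\one_{S'},\qquad
|v|\le(1-\one_S)\,m\,\bigl(\tfrac1{16}\eta+C_0\varepsilon\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We use the Gauss--Green and coarea formulas, and the Sobolev inequality
\begin{equation}\label{sob}
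\|\varphi\|_{L^{d/(d-1)}(D_1)}\le C|\nabla\varphi|(D_1)
\end{equation}
for $\varphi\in BV(D_1)$ vanishing on at least half of a unit ball $D_1$, see
\cite{AFP}. We take $L_0\ge\sqrt d$, so that
\begin{equation}\label{lower}
\varepsilon\ge L^{-d}\quad\text{where }\dist(\cdot,S)<3.
\end{equation}

{\em Step 1: reduction to cuts.} Let $E$ be an open set with smooth compact
boundary and outer normal $n$. Let $\mu$ be the surface measure on
$\partial E\setminus S$. We claim that there is a function $\chi$, depending on
$E$, with $0\le\chi\le\one_{S'}$ and
\begin{equation}\label{cut}
\Bigl|\int(1-\chi)\,e\cdot n\,d\mu\Bigr|
\le\int m\bigl(\tfrac1{16}\chi+C_0\varepsilon\bigr)d\mu.
\end{equation}
Granting this, we have $\int\Phi(x,n)\,d\mu\ge0$ for every such $E$, where
\[
\Phi(x,n)=\max_{0\le t\le\one_{S'}(x)}
\Bigl[(1-t)\,e(x)\cdot n+m(x)\bigl(\tfrac t{16}+C_0\varepsilon(x)\bigr)\Bigr].
\]
The fields $y=(1-\eta)e+v$ subject to \eqref{adm} form a convex, weakly compact
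subset of $L^2$. Suppose that none is divergence-free. Gradients of test
functions are dense in the orthogonal complement of the divergence-free fields.
So separation gives $p\in C_c^\infty(\R^d)$ with $\int y\cdot\nabla p<0$ for all
these $y$. Put $n=\nabla p/|\nabla p|$ where $\nabla p\ne0$. Maximizing pointwise,
we find such a field $y$ with $y=0$ on $S$ and $y\cdot n=\Phi(x,n)$ on
$\{\nabla p\ne0\}\setminus S$. By the coarea formula, Sard's theorem and the
claim for $E=\{p<t\}$,
\[
\int y\cdot\nabla p\,dx
=\int_\R\int_{\{p=t\}\setminus S}\Phi(x,n)\,d\mathcal H^{d-1}dt\ge0.
\]
This contradiction reduces the lemma to \eqref{cut}.

{\em Step 2: the choice of $\chi$.} Let $\beta=L^{-1/4}$ and
\begin{gather*}
Z=\{x\mid\mu(D_1(x))\ge\beta\ \text{ or }\ \dist(x,S)\ge2\},\\
\psi=\min\{1,\dist(\cdot,Z)\},\qquad\chi=\psi^{4d^2+1}.
\end{gather*}
Then $0\le\chi\le\one_{S'}$. Distinguishing whether $\psi\ge\beta^{1/d}$ or not,
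we get
\begin{equation}\label{gradchi}
|\nabla\chi|\le C\beta^{-1/d}\chi+CL^{-d}.
\end{equation}
Let $\nu$ be the surface measure on $\partial S$. Counting faces of cells gives
\[
\nu(D_1(x))\le2dL\,|S\cap D_2(x)|\le2d\beta\inf_{D_2(x)}\varepsilon\le 2d\beta.
\]
If $\psi(x)<1$, then $\mu(D_2(x))\ge\beta$ or $D_1(x)\cap S=\emptyset$. In both
cases
\begin{equation}\label{numu}
\nu(D_1(x))\le2d\int_{D_2(x)}\varepsilon\,d\mu.
\end{equation}

The set $E_0=E\setminus S$ satisfies $|\nabla\one_{E_0}|\le\mu+\nu$. The
Gauss--Green formula for $(1-\chi)e$ on $E_0$ bounds the left side of
\eqref{cut} by
\begin{equation}\label{two}
\int_{\{\psi<1\}}|e|\,d\nu+\Bigl|\int_{E_0}e\cdot\nabla\chi\,dx\Bigr|.
\end{equation}
Cover $\{\psi<1\}$ by unit balls centered at a maximal $1$-separated subset of
it. The doubled balls have bounded overlap, and $\sup_{D_1(x)}|e|\le m$ on
$D_2(x)$. By \eqref{numu}, the first term of \eqref{two} is at most
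$C\int m\varepsilon\,d\mu$.

{\em Step 3: the second term of \eqref{two}.} If $\psi(x)>0$, then
$(\mu+\nu)(D_1(x))\le C\beta$. By \eqref{sob} there is $a(x)\in\{0,1\}$ such that
$Q_x=D_1(x)\cap\{\one_{E_0}\ne a(x)\}$ satisfies
\begin{equation}\label{iso}
|Q_x|\le C\bigl((\mu+\nu)(D_1(x))\bigr)^{d/(d-1)}\le C\beta^{d/(d-1)}.
\end{equation}
For large $L$ this forces $a(x)=a(x')$ whenever $x,x'\in\{\psi>0\}$ and
$|x-x'|\le1$. So $a\chi$, extended by zero, is Lipschitz with gradient
$a\nabla\chi$. Since $\dv e=0$,
\begin{equation}\label{suba}
\int_{E_0}e\cdot\nabla\chi\,dx
=\int_{\{0<\psi<1\}}(\one_{E_0}-a)\,e\cdot\nabla\chi\,dx.
\end{equation}
Fix $x$ with $0<\psi(x)<1$ and put $\xi=\int_{Q_x}|\nabla\chi|$. H\"older's
inequality and \eqref{sob} for $\chi\one_{Q_x}$ give
\[
\int_{Q_x}\chi\le C|Q_x|^{1/d}\Bigl(\int_{D_1(x)}\chi\,d(\mu+\nu)+\xi\Bigr).
\]
With \eqref{gradchi} and \eqref{iso} we obtain
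\[
\xi\le\omega\Bigl(\int_{D_1(x)}\chi\,d(\mu+\nu)+\xi\Bigr)
+CL^{-d}(\mu+\nu)(D_1(x)),
\]
where $\omega=C\beta^{\frac1{d-1}-\frac1d}\to0$ as $L\to\infty$. For
$\omega\le\frac12$ we absorb $\xi$ and use \eqref{lower} and \eqref{numu}:
\[
\xi\le\int_{D_2(x)}(2\omega\chi+C\varepsilon)\,d\mu.
\]
Covering $\{0<\psi<1\}$ as before, we bound the modulus of \eqref{suba} by
$C\int m(\omega\chi+\varepsilon)\,d\mu$. This proves \eqref{cut} for large $L$.
\end{proof}

\subsection{Dominated solutions of the divergence equation}

\begin{theorem}\label{dominated}
Let $0\le U\in H^1(\R^d)$ have compact support. Let $h$ be a measurable field
with $|h|\le U$ and $\dv h\in L^2(\R^d)$. Then there is $w\in H^1(\R^d;\R^d)$
satisfying \eqref{DS}, with $C$ depending only on $d$.
\end{theorem}

\begin{proof}
{\em Step 1: notation.} We may assume $U\not\equiv0$. Let $W$ be the gradient
part of $h$ in the Helmholtz decomposition. Then $W\in H^1$, $\dv W=\dv h$ and
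$\|\nabla W\|_2=\|\dv h\|_2$. Put $g=|\nabla U|+|\nabla W|$ and
$\gamma=20^{-d}/4$. We shall choose $L$ large depending on $d$, and then $N\ge8$
large depending on $d$ and $L$.

Let $U$ be supported in $D_{\ell_0}(0)$ and put $\ell_k=\ell_0L^{-k}$. Fix a
radial mollifier $0\le\rho\in C_c^\infty(D_1(0))$ and let $\rho_k$ be its
rescaling to radius $\ell_k$. Write $U_k,h_k,W_k$ for the convolutions with
$\rho_k$. Define
\[
g_k(x)=\sup_{r\ge\ell_k}\Bigl(\fint_{D_r(x)}g^{3/2}\Bigr)^{2/3},\qquad
\sigma_k=\ell_kg_k,\qquad\tau_k=\frac{N\sigma_k}{U_k}\in(0,\infty].
\]
By the maximal theorem in $L^{4/3}$, the $g_k$ increase to a function $g_\infty$
with $\|g_\infty\|_2\le C\|g\|_2$. Comparing balls gives
\begin{equation}\label{slow}
g_k(y)\le(1+|x-y|/\ell_k)^dg_k(x),\qquad g_k\le g_{k+1}\le L^dg_k.
\end{equation}
In particular, $\sigma_k$ and $\sigma_{k+1}$ agree up to a factor $C_L$.
Poincar\'e's inequality gives
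\begin{equation}\label{poin}
\begin{gathered}
\fint_{D_{21\ell_k}(x)}\bigl(|U-U_k(x)|+|W-W_k(x)|\bigr)\le C\sigma_k(x),\\
|U_i(y)-U_k(x)|+|W_i(y)-W_k(x)|\le C_L\sigma_k(x)
\end{gathered}
\end{equation}
for $i\in\{k,k+1\}$ and $|y-x|\le20\ell_k$. Finally, for $t>6^d$,
\begin{equation}\label{weak}
\bigl|\{y\in D_{5\ell_k}(x)\mid g_{k+1}(y)>t\,g_k(x)\}\bigr|\le Ct^{-3/2}\ell_k^d.
\end{equation}
Indeed, by \eqref{slow} only radii below $\ell_k$ matter at such $y$, and we apply
the weak type $(1,1)$ maximal inequality to $g^{3/2}\one_{D_{6\ell_k}(x)}$.

We construct smooth fields $w_k$ with $\dv w_k=\dv h_k$ such that
\begin{equation}\label{ind}
\tau_k<1\ \text{ and }\ |w_k|\le N(1-\gamma\tau_k)U_k
\qquad\text{wherever }w_k\ne h_k.
\end{equation}
Then $|w_k|\le NU_k$ everywhere. The term $\gamma\tau_k$ is a reserve. Where
$\sigma_{k+1}$ is much smaller than $\sigma_k$, it pays for the passage to the
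next scale. The remaining set is sparse, and there Lemma~\ref{divert} restores
the reserve.

We start with $w_0=h_0$. Let $w_k$ be given. The functions $\sigma_i$ and $\tau_i$
are invariant under dilation of the variable, so we assume $\ell_k=1$.

{\em Step 2: damping.} The field $e=w_k-h_k$ is smooth and divergence-free. It has
compact support by \eqref{ind}. Define $m$ as in Lemma~\ref{divert}, and put
\[
X=\{\dist(\cdot,\{e\ne0\})<6\},\qquad
X^*=\{x\in X\mid\sigma_{k+1}(x)>\gamma\sigma_k(x)\}.
\]
For $x\in X$ there is $x_0\in D_6(x)$ with $N\sigma_k(x_0)<U_k(x_0)$. By
\eqref{poin}, for large $N$ all values of $U_k$ and $U_{k+1}$ on $D_{10}(x)$
differ from $U_k(x_0)$ by at most $U_k(x_0)/10$. So {\em any two of these values
have ratio at most $5/4$}. With \eqref{slow} and \eqref{ind} this gives
\begin{equation}\label{onX}
\gamma\tau_k\le\tfrac12,\quad|w_k|\le N(1-\gamma\tau_k)U_k,\quad m\le2NU_k
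\qquad\text{on }D_1(x),\ x\in X.
\end{equation}
It also gives $\tau_{k+1}\le\frac54\gamma\tau_k<1$ on $X\setminus X^*$.

For $j\ge1$ let $S_j$ be the union of the cells that meet $D_{1/L}(x)$ for some
$x\in X^*$ with $\tau_{k+1}(x)>2^{-j}$. By \eqref{slow} and the ratio bound,
$\tau_{k+1}\ge c\,2^{-j}$ on $S_j$, and $S_j$ lies in
$\Sigma=\{g_{k+1}>c_1Lg_k\}$ for some $c_1=c_1(d)>0$. Hence
\begin{equation}\label{layers}
\sum_j2^{-j}\one_{S_j}\le C\tau_{k+1}\one_\Sigma.
\end{equation}
For large $L$ and every $x\in\R^d$, estimates \eqref{slow} and \eqref{weak} imply
\begin{equation}\label{sparse}
|\Sigma\cap D_5(x)|\le CL^{-3/2},\qquad
\int_{\Sigma\cap D_5(x)}g_{k+1}\le CL^{-1/2}g_k(x).
\end{equation}
Thus the function $\varepsilon_j$ associated with $S_j$ is at most
$CL^{-1/4}\le1$, and Lemma~\ref{divert} yields $\eta_j,v_j$. Put
\[
(\eta,v,\varepsilon)=\sum_{j\ge1}2^{-j}(\eta_j,v_j,\varepsilon_j),\qquad
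e'=(1-\eta)e+v.
\]
Then $\dv e'=0$. By \eqref{adm} and \eqref{lower},
\begin{equation}\label{ev}
0\le\eta\le\min\{1,L^d\varepsilon\},\qquad
|v|\le m\bigl(\tfrac1{16}\eta+C_0\varepsilon\bigr).
\end{equation}
We record three consequences of the construction.
\begin{itemize}
\item[(a)] If $x\notin X$, then $m=0$ and $e'=e=0$ on $D_1(x)$.
\item[(b)] If $x\in X^*$, then $\eta\ge\min\{1,\tau_{k+1}(x)\}$ on $D_{1/L}(x)$.
\item[(c)] If $\tau_{k+1}(x)\ge1$, then $e'=0$ on $D_{1/L}(x)$. Indeed, either
$x\notin X$, or $x\in X^*$ and this ball lies in every $S_j$.
\end{itemize}
For $x\in X$ and $y\in D_1(x)$, we get from \eqref{layers}, \eqref{sparse} and the
ratio bound
\begin{equation}\label{eps}
U_k(y)\varepsilon(y)\le CNL^{1/4}\int_{\Sigma\cap D_5(x)}g_{k+1}
\le CNL^{-1/4}\sigma_k(y).
\end{equation}
That is, $\varepsilon\le CL^{-1/4}\tau_k$ at these points, with $C$ independent of
$N$. We now fix $L$ so large that, in addition to the earlier requirements,
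$c_1L\ge2$ and $4C_0\varepsilon\le\gamma\tau_k$ at these points.

{\em Step 3: the new reserve.} Put $w'=h_k+e'=(1-\eta)w_k+\eta h_k+v$. We claim
that
\begin{equation}\label{reserve}
|w'|\le N\bigl(U_k-2\gamma N\sigma_{k+1}(x)\bigr)\ \text{ on }D_{1/L}(x)
\qquad\text{if }\tau_{k+1}(x)<1.
\end{equation}
If $x\notin X$, then $|w'|\le U_k$ on this ball by (a). Moreover,
$N\sigma_{k+1}(x)<U_{k+1}(x)\le2U_k$ there, by \eqref{poin} for large $N$. This
gives \eqref{reserve}. If $x\in X$, then \eqref{onX} and \eqref{ev} give
\begin{align*}
|w'|&\le NU_k\Bigl[(1-\eta)(1-\gamma\tau_k)+\frac\eta N+\frac\eta8+2C_0\varepsilon\Bigr]\\
&\le N\Bigl[U_k-\frac\gamma2N\sigma_k-\frac\eta4U_k\Bigr].
\end{align*}
For $x\notin X^*$ we have $\frac\gamma2\sigma_k\ge2^{-d-1}\sigma_{k+1}(x)$ on the
ball, by \eqref{slow}. For $x\in X^*$ we have
$\frac\eta4U_k\ge\frac15N\sigma_{k+1}(x)$ on the ball, by (b) and the ratio bound.
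In both cases \eqref{reserve} follows.

{\em Step 4: the next field.} Let $\Gamma$ be the fundamental solution of $\Delta$
and put $b=\nabla\Gamma-\rho*\nabla\Gamma$. This field is odd and integrable, it
vanishes outside $D_1(0)$ by the mean value property, and $\dv b=\delta_0-\rho$.
For the divergence-free field $\zeta=h-W$ define the skew-symmetric matrix
$\Psi_{il}=b_l*\zeta_i-b_i*\zeta_l$. Its row-wise divergence is
$\Dv\Psi=\zeta-\rho*\zeta$. Since $\int b=0$, adding a constant to $\zeta$ does
not change $\Psi$. So \eqref{poin} gives
\begin{equation}\label{Psi}
\int_{D_1(x)}|\Psi|\le C\bigl(U_k(x)+\sigma_k(x)\bigr).
\end{equation}
Let $\mathcal O$ be the open $1/L$-neighborhood of $\{\tau_{k+1}\ge1\}$, and set
\begin{equation}\label{next}
w_{k+1}=\rho_{k+1}*\bigl(w'+W-W_k+\Dv(\one_{\mathcal O}\Psi)\bigr).
\end{equation}
The last term is divergence-free by skew-symmetry. Hence
$\dv w_{k+1}=\dv h_{k+1}$.

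Call $x$ {\em critical} if $D_{2/L}(x)$ meets $\mathcal O$. Then
$U_{k+1}\le N\sigma_{k+1}$ at some point of $D_{3/L}(x)$. By \eqref{slow} and
\eqref{poin},
\begin{equation}\label{crit}
U_k(x)\le C_LN\sigma_{k+1}(x)\quad\text{for critical }x.
\end{equation}
If $x$ is not critical, the last term of \eqref{next} contributes nothing on
$D_{1/L}(x)$.

We check \eqref{ind} for $k+1$. If $\tau_{k+1}(x)\ge1$, then by (c) the bracket in
\eqref{next} equals $h_k+W-W_k+\zeta-\rho*\zeta=h$ on $D_{1/L}(x)$. So
$w_{k+1}(x)=h_{k+1}(x)$. If $\tau_{k+1}(x)<1$, then \eqref{reserve},
\eqref{poin}, \eqref{Psi} and \eqref{crit} give
\[
|w_{k+1}(x)|\le N\bigl(U_{k+1}(x)-2\gamma N\sigma_{k+1}(x)\bigr)
+C_LN\sigma_{k+1}(x).
\]
This is at most $N(1-\gamma\tau_{k+1}(x))U_{k+1}(x)$ once $\gamma N\ge C_L$. We
fix $N$, and the induction is complete.

{\em Step 5: the gradient estimate.} Now $L$ and $N$ depend only on $d$, and we
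absorb them in $C$. Put
\[
G_k(x)=\sup_{D_{\ell_k}(x)}|\nabla(w_k-W_k)|.
\]
Still with $\ell_k=1$, formula \eqref{next} reads
\[
w_{k+1}-W_{k+1}=\rho_{k+1}*\bigl(w'-W_k+\Dv(\one_{\mathcal O}\Psi)\bigr).
\]
Let $x$ be critical. Then $U_k\le Cg_k(x)$ on $D_5(x)$ by \eqref{crit} and
\eqref{poin}. By \eqref{ev}, \eqref{poin} and \eqref{Psi}, the $L^1(D_1(x))$ norms
of $w'$, $W_k-W_k(x)$ and $\Psi$ are at most $Cg_k(x)$. Differentiating the
mollifier gives $G_{k+1}(x)\le Cg_k(x)$.

Let $x$ be not critical. We write $w'-W_k=(w_k-W_k)+(e'-e)$. On $\Sigma$ we have
$g_{k+1}\le2(g_{k+1}-g_k)$. Thus (a), \eqref{onX}, \eqref{ev} and the first
inequality in \eqref{eps} give
\[
|e'-e|\le Cm\varepsilon\le C\int_{D_5(x)}(g_{k+1}-g_k)\quad\text{on }D_1(x).
\]
We let the derivative fall on $w_k-W_k$ in the first summand and on the mollifier
in the second. In the original variables, the two cases together give
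\[
G_{k+1}\le\max\{Cg_\infty,\ G_k+Cq_k\},\qquad
q_k(x)=\fint_{D_{5\ell_k}(x)}(g_{k+1}-g_k).
\]
Every ball of radius $5\ell_0$ contains a zero of $U_0$. So \eqref{poin} yields
$U_0\le C\sigma_0$ and then $G_0\le Cg_0$. Hence
$G_k\le C(g_\infty+\sum_iq_i)$ for all $k$. For $0\le\varphi\in L^2$ with
Hardy--Littlewood maximal function $\mathcal M\varphi$, Fubini's theorem gives
\[
\int\varphi\sum_iq_i\le\sum_i\int(g_{i+1}-g_i)\,\mathcal M\varphi
\le\int g_\infty\,\mathcal M\varphi\le C\|g\|_2\|\varphi\|_2.
\]
Therefore $\|\nabla w_k\|_2\le C\|g\|_2$. Also $|w_k|\le NU_k$ and
$\dv w_k=\dv h_k$. A subsequence converges weakly in $H^1$ and almost everywhere,
and its limit satisfies \eqref{DS}.
\end{proof}

\subsection{Shape sensitivity analysis of the Stokes problem}

\begin{lemma}\label{factor}
For $M\in L^\infty(\R^d;\R^{d\times d})$ with divergence-free rows there is a
linear operator $R[M]:V\to V$, depending linearly on $M$, such that
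\[
\dv(R[M]v)=M:\nabla v\ \text{ in }\Omega,\qquad\|R[M]\|\le Cc_Y\|M\|_\infty.
\]
\end{lemma}

\begin{proof}
Extend $v$ by (Y2). The field $h=M^\top\tilde v$ has divergence
$M:\nabla\tilde v\in L^2$. Theorem~\ref{dominated} with
$U=\|M\|_\infty|\tilde v|$ gives a field $w$ which satisfies in $\Omega$
\begin{equation}\label{wv}
\begin{gathered}
\dv w=M:\nabla v,\qquad|w|\le C\|M\|_\infty|v|,\\
\|\nabla w\|_2\le Cc_Y\|M\|_\infty\|\nabla v\|_2.
\end{gathered}
\end{equation}
By (Y1) we have $\sum_i|v_i|\in Y$, and then $w\in V$. Let $R[M]v$ be the solution
of the equation in \eqref{wv} of least norm in $V$. It is the unique solution
orthogonal to the divergence-free fields, so it is bilinear in $(M,v)$.
\end{proof}

The rows of $\cof F$ are divergence-free by Piola's identity, which extends to
Lipschitz maps by mollification. The same holds for $M^1$. Hence
\begin{equation}\label{T}
B_\theta=\dv\circ\,T_\theta,\qquad T_\theta=I+R[\cof F-I].
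\end{equation}
This is the range condition, and $T_\theta$ is even a polynomial in $\theta$.

Let $u$ be the minimizer in \eqref{energy} at $\theta=0$. Let
$\mathcal S_\theta:V^\star\to V$ be the {\em transported solution operator}, which
maps $l$ to the minimizer of $\langle\frac12A_\theta v-l,v\rangle$ over
$\ker B_\theta$.

\begin{theorem}\label{stokes}
Let $\Omega$ be any bounded open set, and let $Y=H^1_0(\Omega)$ or any other space
satisfying {\rm(Y1)} and {\rm(Y2)}.

{\rm(i)} The energy $J$ is Fr\'echet differentiable at $0$ in $W^{1,\infty}$. For
every direction $\Lambda$ there is $z\in V$ with $\dv z=B^1u$ and
$\|\nabla z\|_2\le Cc_Y\|\nabla\Lambda\|_\infty\|\nabla u\|_2$, and
\begin{equation}\label{der}
J'(0)\Lambda=\E^1(u)-\int_\Omega(\nabla u:\nabla z-f\cdot z)\,dx.
\end{equation}
The same is true for the constraint $\dv v\ge0$.

{\rm(ii)} The map $\theta\mapsto\mathcal S_\theta$ is real-analytic on $\Theta$ in
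the operator norm. Its $n$-th derivative at $0$ has norm at most $n!\,(Cc_Y)^n$.
If $f\in C^k(\R^d;\R^d)$, then $J$ and the transported velocity
$\mathcal S_\theta f_\theta$ are of class $C^k$ on $\Theta$.

{\rm(iii)} Let $Y=H^1_0(\Omega)$, and let $\lambda\in L^2_{\rm loc}(\Omega)$ be a
pressure, so that $-\Delta u+\nabla\lambda=f$. For any
$u_n\in C_c^\infty(\Omega;\R^d)$ converging to $u$ in $H^1$,
\begin{equation}\label{pv}
J'(0)\Lambda=\E^1(u)+\lim_{n\to\infty}\int_\Omega
\lambda\bigl(\tr(\nabla\Lambda\nabla u_n)-\dv\Lambda\dv u_n\bigr)dx.
\end{equation}
\end{theorem}

\begin{proof}
(i) By \eqref{T}, the expansion \eqref{second} applies for either cone, with
$\delta=O(\|\theta\|_{W^{1,\infty}})$. It reads
\[
J(\theta)=\E_\theta(u)-\langle Au-f,R[\cof F-I]u\rangle
+O(\|\theta\|_{W^{1,\infty}}^2).
\]
The right side is Fr\'echet differentiable at $0$. Its derivative is \eqref{der}
with $z=R[M^1]u$.

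(ii) Let $\iota:\ker B\to V$ be the inclusion. For small $\theta$, the operator
$Z_\theta=T_\theta^{-1}\iota$ maps $\ker B$ isomorphically onto $\ker B_\theta$.
Hence
\[
\mathcal S_\theta=Z_\theta\bigl(Z_\theta^\star A_\theta Z_\theta\bigr)^{-1}Z_\theta^\star.
\]
Both $A_\theta$ and $T_\theta$ are power series in $\theta$ whose terms of degree
$n\ge1$ are bounded by $(Cc_Y\|\nabla\theta\|_\infty)^n$. At $\theta=0$ the two
operators to be inverted are surjective isometries. Neumann series give
analyticity near $0$ and the bound on the derivatives.

For any $\theta_0\in\Theta$ put $\phi_0=\mathrm{id}+\theta_0$. The space $Y$
transported to $\Omega_{\theta_0}$ again satisfies (Y1) and (Y2), and
\[
\mathrm{id}+\theta=\bigl(\mathrm{id}+(\theta-\theta_0)\circ\phi_0^{-1}\bigr)\circ\phi_0.
\]
So analyticity holds near $\theta_0$ as well. If $f\in C^k$, then
$\theta\mapsto f_\theta$ is $C^k$, and
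$J(\theta)=-\frac12\langle f_\theta,\mathcal S_\theta f_\theta\rangle$.

(iii) An element of $H^{-1}(\Omega)^d$ that vanishes on divergence-free test
fields is the gradient of a function in $L^2_{\rm loc}(\Omega)$, see
\cite[Section~II.2.2]{Soh}. So a pressure exists, and
$\langle Au-f,w\rangle=\int_\Omega\lambda\dv w$ for all $w\in V$ with compact
support in $\Omega$. Let $w_n$ satisfy \eqref{wv} with $M=M^1$ and $v=u_n$. By the
pointwise bound, $w_n$ has compact support in $\Omega$. Since $Au-f$ vanishes on
$\ker B$,
\[
\langle Au-f,R[M^1]u_n\rangle=\langle Au-f,w_n\rangle
=\int_\Omega\lambda\,B^1u_n\,dx.
\]
The left side tends to $\langle Au-f,z\rangle$, which proves \eqref{pv}.
\end{proof}

If $\lambda\in L^2(\Omega)$, the limit in \eqref{pv} equals
$\int_\Omega\lambda\tr(\nabla\Lambda\nabla u)\,dx$. This is the formula of
\cite[Theorem~3.1]{KO}.

\begin{remark}\rm
The velocity method is included. Let $\phi_s$ be the flow of
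$\Lambda\in W^{1,\infty}$. The quotients $(\phi_s-\mathrm{id})/s$ are bounded in
$W^{1,\infty}$ and tend uniformly to $\Lambda$, so their gradients converge
weakly-$\star$. The right side of \eqref{der} is continuous under this
convergence, since every weak cluster point of the corresponding fields $z$
solves $\dv z=B^1u$. Thus \eqref{der} is also the derivative of
$J(\phi_s-\mathrm{id})$ at $s=0$.
\end{remark}

\begin{remark}\label{spiral}\rm
A saddle point may fail to exist for a smooth force. Consider the spiral
\[
\Omega=\bigl\{r(\cos t,\sin t)\ \big|\ t>1,\ \tfrac1{t+1}<r-1<\tfrac1t\bigr\}
\]
and a divergence-free $u\in C_c^\infty(\Omega;\R^2)$. Let $f$ be smooth and equal
to $-\Delta u+(-x_2,x_1)/|x|^2$ for $|x|\ge1$. Then $u$ solves the no-slip
problem, and the pressure is $t$ up to a constant. It is not integrable, because
$\int_\Omega t\,dx\ge\int_1^\infty(t+1)^{-1}dt$. Formula \eqref{pv} still applies.
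\end{remark}

The pointwise bound in \eqref{DS} also gives uniform stability of the spectrum.
Let $\kappa_n(\Omega)$ be the $n$-th Stokes eigenvalue, that is, the $n$-th min-max
value of $\|\nabla v\|_2^2/\|v\|_2^2$ over divergence-free $v\in H^1_0(\Omega)^d$.

\begin{corollary}
There are $c,C$ depending only on $d$ such that, for every nonempty bounded open
set $\Omega$, every $n$, and $\delta=\|\nabla\theta\|_\infty\le c$,
\[
|\kappa_n(\Omega_\theta)-\kappa_n(\Omega)|\le C\delta\,\kappa_n(\Omega).
\]
\end{corollary}

\begin{proof}
Put $\kappa=\kappa_n(\Omega)$. By the two bounds in \eqref{wv},
Lemma~\ref{factor} also holds for the Hilbert norm
$(\|\nabla v\|_2^2+\kappa\|v\|_2^2)^{1/2}$, with a constant independent of
$\kappa$. Define $T_\theta$ with this norm. For $v$ in the span of the first $n$
eigenfunctions, $v'=T_\theta^{-1}v$ satisfies
\[
\|\nabla(v'-v)\|_2\le C\delta\sqrt\kappa\,\|v\|_2,\qquad
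\|v'-v\|_2\le C\delta\|v\|_2.
\]
The fields $v'\circ\phi^{-1}$ form an $n$-dimensional divergence-free subspace of
$H^1_0(\Omega_\theta)^d$. Their Rayleigh quotients are at most
$(1+C\delta)\kappa$. Exchanging $\Omega$ and $\Omega_\theta$ gives the other
inequality.
\end{proof}

\section{Conclusion}\label{sec4}

Differentiability of \eqref{OV} for all cones and loads is equivalent to the
range condition \eqref{RC}, and it does not require a saddle point. For the
no-slip Stokes problem this condition holds in every bounded open set, uniformly
in the geometry. The resulting estimates therefore remain valid along sequences
of shapes whose inf-sup constants tend to zero.

Two cases are not settled here. For mixed boundary conditions we used the
extension property (Y2), and we do not know whether it can be removed. For slip
and non-penetration conditions the constraint involves the normal vector, and
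\eqref{RC} has to be examined separately.

\end{document}
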